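# On critical values of the generalized $f$-projection and polyhedrality of separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized $f$-proximal normal cone $N_f^\pi(S,x)$ of a closed set $S$ in a smooth Banach space need not contain the origin. We call $x$ critical when it does, and ask whether the values of $f$ at critical points always form a null set, as in Sard's theorem. We prove that a separable Banach space has an equivalent smooth norm with this property if and only if it is isomorphic to a polyhedral space. In that case, the norm can be chosen strictly convex and Fréchet smooth, with all sets of critical values of Hausdorff dimension at most $1/2$, and this bound is optimal. Otherwise, for every equivalent smooth norm, the critical values fill an interval for some compact set $S$ and some equivalent norm $f$. Among $q$-uniformly smooth norms on $\mathbb R^n$, where $n\ge2$ and $1<q\le2$, the least possible dimension bound is exactly $\min\{1,\frac12+(n-1)\frac{q-1}{q}\}$.

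**Keywords:** generalized $f$-projection; generalized $f$-proximal normal cone; Sard's theorem; polyhedral Banach space; Hausdorff dimension

**Mathematics Subject Classification:** 46B03, 46B20, 49J52, 58K05

## 1. Introduction

Alber [1] defined the generalized projection $\pi_S$ by replacing the squared distance with a functional $V$ adapted to the duality mapping $J$. Wu and Huang [20] added a penalty $f$ and obtained the operator $\pi_S^f$, which Bounkhel [4] studied on nonconvex sets. The normal cone associated with $\pi_S$ is due to Bounkhel and Al-Yusof [5].

Recently, Al-Tane, Lee and Bounkhel [2] associated a cone $N_f^\pi(S,x)$ with $\pi_S^f$ and showed that it is stable under sums and positive multiples. Unlike the usual normal cones, it may omit its vertex: for $X=S=\mathbb R$ and $f(x)=x$, it equals $(0,\infty)$. It contains the origin exactly when $x\in\pi_S^f(Jx)$, that is, when the iteration $x_{k+1}\in\pi_S^f(Jx_k)$ can stall at $x$. We call such points critical. If $S$ and $f$ are convex, they are the minimizers of $f$ on $S$, so there is at most one critical value. This suggests a question that appears to be new:

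*Which Banach spaces have an equivalent smooth norm for which the critical values form a null set, whatever $S$ and $f$ may be?*

The closest earlier results concern the Morse–Sard theorem. Pavlica and Zajíček [16] proved that theorem for differences of convex functions on the plane. Constructions of Whitney's type [19], [8, 3.4.4] show that the Euclidean norm fails our property in dimension three and above, and Kupka [14] gave a smooth counterexample to the Morse–Sard theorem on $\ell_2$. These examples depend on the particular norm. As we shall see, a change of norm removes the obstruction in every finite dimension, and the obstruction that survives renorming is the failure of polyhedrality. Earlier characterizations of separable isomorphically polyhedral spaces use boundaries, decompositions of the sphere, or norms depending locally on finitely many coordinates [10–12].

In Section 3, we consider a smooth space with a separable subspace that is not isomorphically polyhedral. We construct a compact set and an equivalent norm $f$ whose critical values fill an interval. No rotundity or quantitative smoothness is assumed. The result covers every infinite-dimensional reflexive smooth space.

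Section 4 gives the converse for separable spaces, with the optimal dimension bound $1/2$. The characterization is Theorem 4.4. We also derive a dichotomy for the nonlinear eigenvalues of one norm relative to another.

In Section 5, we find the best dimension bound among $q$-uniformly smooth norms on $\mathbb R^n$.

## 2. Preliminaries

Let $X\ne\{0\}$ be a real Banach space with unit sphere $\mathbb S$ and dual unit ball $\mathbb B_*$. *Smooth* means that the norm is Gâteaux differentiable away from $0$. In a smooth space, $Jx$ is the unique functional with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, and $J$ is norm-to-weak\* continuous [7]. The letter $S$ denotes a nonempty closed set, and $f:X\to\mathbb R\cup\{+\infty\}$ is an arbitrary proper function. We write $\dim_H$ for Hausdorff dimension.

We use the following definitions from [2] in any smooth space, reflexive or not:
$$V(x^*;y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2,\qquad \pi_S^f(x^*)=\operatorname*{argmin}_{y\in S}\{V(x^*;y)+f(y)\},$$
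$$N_f^\pi(S,x)=\{x^*\in X^*: x\in\pi_S^f(Jx+\alpha x^*)\text{ for some }\alpha>0\}.$$
For $f=0$, the cone is denoted by $N^\pi(S,x)$. Expanding $V$ as in [2, Lemma 3.3] gives, for $x\in S\cap\operatorname{dom}f$,
$$x\in\pi_S^f(Jx+\alpha x^*)\iff 2\alpha\langle x^*,y-x\rangle\le V(Jx;y)+f(y)-f(x),\quad\forall y\in S.\tag{2.1}$$

**Definition 2.1.** *The sets of critical points and critical values are*
$$\operatorname{Crit}(S,f)=\{x\in S\cap\operatorname{dom}f:0\in N_f^\pi(S,x)\},\qquad \operatorname{CV}(S,f)=f(\operatorname{Crit}(S,f)).$$
*A smooth norm has the Sard property if every set $\operatorname{CV}(S,f)$ is Lebesgue null. Its Sard exponent is $\sigma(X)=\sup_{S,f}\dim_H\operatorname{CV}(S,f)$.*

By (2.1), a point $x\in S\cap\operatorname{dom}f$ is critical if and only if
$$f(x)-f(y)\le V(Jx;y),\quad\forall y\in S.\tag{2.2}$$
When $S=X$ and $f=\psi-\|\cdot\|^2$ with $\psi$ convex, this says that $2Jx\in\partial\psi(x)$. This is the usual notion of criticality for a difference of convex functions.

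For $u,v\in\mathbb S$, put
$$\Delta(u,v)=1-\langle Ju,v\rangle.$$
The function $\Delta$ is continuous and satisfies $0\le\Delta(u,v)\le\|u-v\|$. By smoothness, it vanishes exactly when $Ju=Jv$. Moreover,
$$V(J(su);tv)=(s-t)^2+2st\,\Delta(u,v),\qquad s,t\ge0.\tag{2.3}$$

**Example 2.2.** *Every smooth space satisfies $\sigma(X)\ge1/2$.*

*Proof.* Fix $u\in\mathbb S$ and $0<\rho<1/2$. Let $S$ consist of the points $x_\omega=\sum_{k\ge1}\omega_k\rho^ku$, where $\omega\in\{0,1\}^{\mathbb N}$. Put
$$f(x_\omega)=\tfrac12(1-2\rho)^2\sum_{k\ge1}\omega_k\rho^{2k},$$
and $f=+\infty$ off $S$. If $\omega$ and $\omega'$ first differ at place $k$, then
$$|f(x_\omega)-f(x_{\omega'})|\le(1-2\rho)^2\rho^{2k}\le\|x_\omega-x_{\omega'}\|^2=V(Jx_\omega;x_{\omega'}).$$
So every point of $S$ is critical. The Cantor set $f(S)$ has dimension $\log2/(2\log(1/\rho))$, which tends to $1/2$ as $\rho\to1/2$. □

A norm is *polyhedral* if the unit ball of every finite-dimensional subspace is a polytope. A space is *isomorphically polyhedral* if it has an equivalent polyhedral norm. Approximation of norms means approximation within a factor $1+\eta$, for every $\eta>0$. We need the following known facts.

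**Theorem 2.3.** *Let $X$ be separable and isomorphically polyhedral.*

1. *(Deville, Fonf and Hájek [6, Theorem 1.1]) Every equivalent norm can be approximated by polyhedral norms.*
2. *(Fonf [10, Theorem 1.4]) For every equivalent polyhedral norm $|\cdot|$, there is a sequence $(h_k)$ in $X^*$ such that $|x|=\max_k|h_k(x)|$ for all $x$.*
3. *(Fonf [9]) The dual $X^*$ is separable, and every closed infinite-dimensional subspace of $X$ contains an isomorphic copy of $c_0$.*

## 3. Critical values in non-polyhedral spaces

Until Theorem 3.6, the space $X$ is smooth and separable. In view of (2.2), we seek a map from a compact subset of $\mathbb S$ onto an interval, with increments bounded by $\Delta$. For metric spaces of large Hausdorff dimension, maps of this kind were found by Keleti, Máthé and Zindulka [13]. Since $\Delta$ need not be symmetric and satisfies no triangle inequality, we use a different argument. It starts from an analogue, for slices, of the small ball property of Behrends and Kadets [3].

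For $a\in\mathbb B_*$ and $0<\delta\le1/2$, let
$$H(a,\delta)=\{u\in\mathbb S:1-\langle a,u\rangle<\delta\}.$$
This slice is allowed to be empty.

**Definition 3.1.** *Let $0<\varepsilon\le1/2$. A set $A\subset\mathbb S$ is $\varepsilon$-thin if it is covered by a sequence of slices $H(a_k,\delta_k)$ with $\delta_k\le\varepsilon$ and $\delta_k\to0$. Otherwise, it is $\varepsilon$-thick. It is $\varepsilon$-thick at $a\in\mathbb B_*$ if $\{u\in A:Ju\in W\}$ is $\varepsilon$-thick for every weak\* neighborhood $W$ of $a$.*

We shall use four elementary properties.

- **(T1)** Each slice $H(a,\varepsilon)$ is $\varepsilon$-thin. So are subsets and finite unions of $\varepsilon$-thin sets.
- **(T2)** If $A_k$ is $\varepsilon_k$-thin, $\varepsilon_k\le\varepsilon$ and $\varepsilon_k\to0$, then $\bigcup_kA_k$ is $\varepsilon$-thin. Indeed, in the combined cover only finitely many depths exceed a given positive number.
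- **(T3)** An $\varepsilon$-thick set is nonempty and has diameter at least $\varepsilon$. A set of smaller diameter containing $u$ lies in $H(Ju,\varepsilon)$.
- **(T4)** An $\varepsilon$-thick set is $\varepsilon$-thick at some $a$. This follows from (T1) and the weak\* compactness of $\mathbb B_*$.

The first lemma is a special case of a theorem of Fonf, Pallarés, Smith and Troyanski [11, Theorem 4]. We include its short proof.

**Lemma 3.2.** *If $\mathbb S$ is $\frac12$-thin, then $X$ is isomorphically polyhedral.*

*Proof.* Given the cover, put $|x|=\sup_k(1-\delta_k)^{-1}|\langle a_k,x\rangle|$. Then $\|x\|<|x|\le2\|x\|$ for $x\ne0$. On a finite-dimensional subspace, compactness gives $|x|\ge(1+c)\|x\|$ for some $c>0$. There we may omit all terms with $(1-\delta_k)^{-1}<1+c/2$, and only finitely many remain. □

The construction uses the following finite configurations. We write $|I|$ for the length of an interval.

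**Definition 3.3.** *Let $A\subset\mathbb S$, $r>0$, and let $I$ be a compact interval with $0<|I|\le1/2$. An $r$-chain in $A$ over $I$ is a finite list $(I_i,A_i,a_i)_{i=1}^N$ with these properties:*

1. *$I_1,\dots,I_N$ are the closed intervals, from left to right, of a subdivision of $I$.*
2. *Each cell $A_i$ is a subset of $A$, has diameter at most $r$, and is $|I_i|$-thick at $a_i$.*
3. *If $i>j$ and $v\in A_j$, then $1-\langle a_i,v\rangle\ge\operatorname{diam}(I_i\cup I_j)$.*

The next lemma is the main step. It replaces a thick set by finitely many small cells with no loss of total thickness. Its diagonal argument is in the spirit of the dichotomies for dominating sets in descriptive set theory; compare Spinas [17].

**Lemma 3.4.** *If $A$ is $\varepsilon$-thick, then for every $r>0$ and every compact interval $I$ of length $\varepsilon$, there is an $r$-chain in $A$ over $I$.*

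*Proof.* Fix $r$. Say that $B\subset\mathbb S$ *carries* $\delta$ if there is an $r$-chain in $B$ over an interval of length $\delta$. The position of the interval is irrelevant. Suppose that $B$ does not carry $\delta$. We claim that:

(a) every subset of $B$ of diameter at most $r$ is $\delta$-thin;

(b) there is a $\delta$-thin set $W$ such that $B\setminus W$ does not carry $\delta/2$.

For (a), a $\delta$-thick subset of diameter at most $r$ would give a chain with one term, by (T4).

For (b), take $W=\emptyset$ if $B$ does not carry $\delta/2$. Otherwise, choose an $r$-chain $(I_i,A_i,a_i)_i$ in $B$ over $[\delta/2,\delta]$, and let $W=\bigcup_iH(a_i,\delta)$. This set is $\delta$-thin, and $1-\langle a_i,v\rangle\ge\delta$ for all $i$ and all $v\in B\setminus W$. An $r$-chain in $B\setminus W$ over $[0,\delta/2]$, followed by the chosen chain, would therefore be an $r$-chain in $B$ over $[0,\delta]$. This proves (b).

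Now assume that $A$ does not carry $\varepsilon$. Put $\varepsilon_k=2^{-k}\varepsilon$ and $B_0=A$. By (b), we can successively choose $\varepsilon_k$-thin sets $W_k$ such that $B_{k+1}=B_k\setminus W_k$ does not carry $\varepsilon_{k+1}$.

By separability, $\mathbb S$ is covered by sets $U_0,U_1,\dots$ of diameter at most $r$. By (a), each $B_k\cap U_k$ is $\varepsilon_k$-thin. A point of $A$ outside all the $W_k$ belongs to every $B_k$. Hence
$$A\subset\bigcup_{k\ge0}\big(W_k\cup(B_k\cap U_k)\big).$$
By (T1) and (T2), $A$ is $\varepsilon$-thin, a contradiction. □

A chain separates its cells by the auxiliary functionals $a_i$. After one further subdivision, carried out from left to right, these can be replaced by the values of $J$.

**Lemma 3.5.** *Let $(I_i,A_i,a_i)_{i=1}^N$ be a chain and let $r>0$. There are $r$-chains $\mathcal C_i$ in $A_i$ over $I_i$ such that, if $C_i$ is the union of the cells of $\mathcal C_i$, then*
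$$\Delta(u,v)\ge\tfrac12\operatorname{diam}(I_i\cup I_j),\qquad u\in C_i,\ v\in C_j,\ i>j.\tag{3.1}$$

*Proof.* We may assume that $6r\le\min_i|I_i|$. Suppose that $\mathcal C_j$ has been chosen for all $j<i$. Select one point from each cell of these chains, and let $F$ be the resulting finite set. Since $A_i$ is $|I_i|$-thick at $a_i$, the set
$$A_i'=\{u\in A_i:|\langle Ju-a_i,z\rangle|<r\text{ for all }z\in F\}$$
is $|I_i|$-thick. Lemma 3.4 gives an $r$-chain $\mathcal C_i$ in $A_i'$ over $I_i$.

Let $u\in C_i$ and $v\in C_j$, with $j<i$. Some $z\in F$ satisfies $\|v-z\|\le r$, so $|\langle Ju-a_i,v\rangle|\le3r$. Therefore
$$\Delta(u,v)\ge1-\langle a_i,v\rangle-3r\ge\operatorname{diam}(I_i\cup I_j)-3r,$$
which implies (3.1). □

**Theorem 3.6.** *Let $X$ be a smooth Banach space with a separable closed subspace that is not isomorphically polyhedral, and let $\eta>0$. There are a compact set $S\subset\mathbb S$ and a norm $f$, with $\|\cdot\|\le f\le(1+\eta)\|\cdot\|$, such that $f(S)$ is a nondegenerate interval and*
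$$\pi_S^f(Jx)=\{x\},\qquad N^\pi(S,x)\subset N_f^\pi(S,x),\qquad f(x)Jx\in\partial f(x),\qquad\forall x\in S.$$
*In particular, $\operatorname{CV}(S,f)$ is a nondegenerate interval.*

*Proof.* We construct $S$ inside the given subspace, whose function $\Delta$ is the restriction of that of $X$.

Put $r_0=\min\{\eta,1\}$. By Lemmas 3.2 and 3.4, there is a set $A$ of diameter at most $r_0$ that is $\varepsilon$-thick at some $a$, for some $\varepsilon>0$. By (T3), $\varepsilon\le r_0$. Take the one-term chain $([0,\varepsilon],A,a)$ as generation $0$.

Given the chains of generation $m$, apply Lemma 3.5 to each of them with $r=2^{-m-1}$. The resulting chains form generation $m+1$, and the terms of $\mathcal C_i$ are declared to be the children of the $i$th term. We obtain a finitely branching tree with no terminal nodes. By (T3), both the cells and the intervals of generation $m$ have diameter at most $2^{-m}$.

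Along an infinite branch $\omega$, the closures of the cells shrink to a point $x_\omega\in\mathbb S$, and the intervals shrink to a number $t_\omega$. Both depend continuously on $\omega$, and the space of branches is compact. Thus the set $S$ of all points $x_\omega$ is compact, and its diameter is at most $1$. Each interval is the union of the intervals of its children, so the numbers $t_\omega$ fill $[0,\varepsilon]$.

Let $\omega\ne\omega'$. Where these branches first separate, they pass through different terms $i$ and $j$ of one chain, say with $i>j$. Then $x_\omega\in\overline{C_i}$ and $x_{\omega'}\in\overline{C_j}$. By (3.1) and continuity,
$$0\le t_\omega-t_{\omega'}\le\operatorname{diam}(I_i\cup I_j)\le2\Delta(x_\omega,x_{\omega'}).\tag{3.2}$$
The diameter is positive, so $Jx_\omega\ne Jx_{\omega'}$. Hence $\omega\mapsto x_\omega$ is injective, and $\Delta(x,y)>0$ for all distinct $x,y\in S$.

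Define $\lambda(x_\omega)=1+t_\omega/2$. Then
$$\lambda(x)-\lambda(y)\le\Delta(x,y),\qquad\forall x,y\in S.\tag{3.3}$$
For one order of two branches this is (3.2). For the other, the left side is nonpositive.

On the whole of $X$, put
$$f(z)=\max\Big\{\|z\|,\ \sup_{x\in S}\lambda(x)|\langle Jx,z\rangle|\Big\}.$$
This is a norm with the required bounds. For $x,y\in S$, we have $\Delta(x,y)\le1$, and (3.3) gives
$$\lambda(x)|\langle Jx,y\rangle|=\lambda(x)(1-\Delta(x,y))\le\lambda(x)-\Delta(x,y)\le\lambda(y),$$
with equality when $x=y$. Thus $f=\lambda$ on $S$, and $f(S)=[1,1+\varepsilon/2]$. The functional $f(x)Jx$ is dominated by $f$ and agrees with it at $x$, so it belongs to $\partial f(x)$.

Finally, (2.3) and (3.3) yield
$$V(Jx;y)+f(y)-f(x)\ge\tfrac12V(Jx;y)>0,\qquad x,y\in S,\ x\ne y.$$
This proves that $\pi_S^f(Jx)=\{x\}$. It also shows that whenever the inequality in (2.1) holds for the zero function with step $\alpha$, it holds for $f$ with step $\alpha/2$. The inclusion of cones follows. □

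By Theorem 2.3(3), the hypothesis holds in every infinite-dimensional reflexive smooth space and in every smooth space that is not Asplund. It also holds for every smooth renorming of Leung's Orlicz space [15]. That space has separable dual and contains $c_0$ in each closed infinite-dimensional subspace, but it is not isomorphically polyhedral.

## 4. Critical values in isomorphically polyhedral spaces

We begin with two lemmas that reduce upper estimates to counting.

**Lemma 4.1.** *Let $X$ be smooth, $E\subset\mathbb S$, and $0<\rho_m\to0$. Suppose that $E$ is the union of $N_m$ sets $Q$ with $\Delta\le\rho_m$ on $Q\times Q$, and that*
$$\limsup_{m\to\infty}\frac{\log N_m}{\log(1/\rho_m)}\le\beta.$$
*Then, for all $S$ and $f$,*
$$\dim_H f(\operatorname{Crit}(S,f)\cap E)\le\beta,\qquad \dim_H f(\operatorname{Crit}(S,f)\cap\mathbb R_+E)\le\beta+\tfrac12.$$

*Proof.* By (2.2) and (2.3), two critical points $su$ and $tv$ with $u,v\in Q$ satisfy
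$$|f(su)-f(tv)|\le(s-t)^2+2st\rho_m.$$
Taking $s=t=1$ covers the first image by $N_m$ sets of diameter at most $2\rho_m$.

For the second, fix $R\in\mathbb N$ and divide $[0,R]$ into at most $R\rho_m^{-1/2}+1$ intervals of length at most $\rho_m^{1/2}$. The values at the critical points in $\mathbb R_+E$ of norm at most $R$ are covered by $N_m(R\rho_m^{-1/2}+1)$ sets of diameter at most $(1+2R^2)\rho_m$. They therefore form a set of dimension at most $\beta+1/2$. Take the union over $R$. □

**Lemma 4.2.** *Let $\Phi$ be an even convex $C^1$ function on an open convex symmetric set $U\subset X$, with $\Phi(0)=0$. Suppose that $\{x\in U:\Phi(x)\le1\}$ is bounded and closed in $X$. Then this set is the unit ball of an equivalent Fréchet smooth norm, whose unit sphere is $\{\Phi=1\}$. For $u,v$ in this sphere, $\langle\Phi'(u),u\rangle\ge1$ and*
$$Ju=\frac{\Phi'(u)}{\langle\Phi'(u),u\rangle},\qquad \Delta(u,v)\le\langle\Phi'(u)-\Phi'(v),u-v\rangle.\tag{4.1}$$

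*Proof.* Points with $\Phi<1$, including $0$, are interior to the set. If $\Phi(u)=1$, convexity gives $\langle\Phi'(u),u\rangle\ge1$, so $u$ is a boundary point. The implicit function theorem, applied to $\Phi(x/t)=1$, gives smoothness and the formula for $J$. Convexity also gives
$$\langle\Phi'(u),u-v\rangle\ge0\ge\langle\Phi'(v),u-v\rangle.$$
Since $\Delta(u,v)=\langle\Phi'(u),u-v\rangle/\langle\Phi'(u),u\rangle$, the estimate follows. □

We build $\Phi$ from Cantor functions. Let $l_0=1$ and $0<l_{m+1}\le l_m/2$. Consider the symmetric Cantor construction in $[0,1]$ whose $m$th generation consists of $2^m$ intervals of length $l_m$. Its *Cantor function* $\kappa$ is continuous and nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. It increases by $2^{-m}$ on each interval of generation $m$ and is constant on the gaps between them. In particular, $\kappa>0$ on $(0,\infty)$, and
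$$(\kappa(s)-\kappa(t))(s-t)\le2^{-m}l_m\tag{4.2}$$
whenever $s,t$ lie in one interval of generation $m$ or in the closure of one complementary interval.

The locally finite sum in the next proof is the smoothing device used by Hájek [12]. Here the summands have singular derivatives, which keeps the covering numbers small.

**Theorem 4.3.** *Let $X$ be separable and isomorphically polyhedral. Every equivalent norm can be approximated by strictly convex Fréchet smooth norms for which*
$$\dim_H\operatorname{CV}(S,f)\le\tfrac12\quad\text{for all }S,f,$$
*and $\dim_H\operatorname{CV}(S,f)=0$ whenever $S$ lies in the unit sphere.*

*Proof.* By Theorem 2.3, it suffices to approximate a norm of the form $|x|=\max_{k\ge1}|h_k(x)|$. Write $|\cdot|_*$ for its dual norm, and fix $\eta>0$.

Let $\kappa$ be the Cantor function for $l_m=4^{-m^3}$, and put
$$\theta(t)=\int_0^{|t|}\kappa(s-1)\,ds.$$
This function is even, convex and $C^1$. It satisfies $|\theta'|\le1$ and vanishes exactly on $[-1,1]$. Enumerate all rational multiples of the $h_k$ as $(g_j)_{j\ge1}$, and set
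$$b_k=1+\frac\eta k,\qquad w_k=\frac2{\theta(b_k)},\qquad c_j=\frac{l_j}{1+|g_j|_*},$$
$$\Phi(x)=\sum_{k\ge1}w_k\,\theta(b_kh_k(x))+\sum_{j\ge1}c_j\,\theta(g_j(x)).$$

The function $\Phi:X\to[0,\infty]$ is even, convex and lower semicontinuous. On $U=\{x:|x|<1\}$, the first sum is locally finite because $b_k\to1$. The second sum is at most $|x|/3$, and its series of derivatives converges uniformly. Hence $\Phi$ is $C^1$ on $U$.

If $|x|\ge1$, then $|h_k(x)|\ge1$ for some $k$, so $\Phi(x)\ge2$. If $|x|\le(1+\eta)^{-1}$, the first sum vanishes and $\Phi(x)<1$. By Lemma 4.2, $\{\Phi\le1\}$ is the ball of a Fréchet smooth norm satisfying
$$|x|\le\|x\|\le(1+\eta)|x|.$$

To check strict convexity, let $x\ne y$ be points of $U$, and choose $k$ with $h_k(x)\ne h_k(y)$. A nonzero rational lies strictly between these two values. Hence $1$ lies strictly between $g_j(x)$ and $g_j(y)$ for some $j$. Since $\theta$ is not affine on any neighborhood of $1$, the function $\Phi$ is not affine on $[x,y]$. Thus the new unit sphere $\mathbb S$ contains no segment.

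It remains to estimate the critical values. The sphere is the union of the sets
$$E_K=\{u\in\mathbb S:b_K|u|<1\},\qquad K\in\mathbb N.$$
Near a point of $E_K$, the terms of the first sum with $k\ge K$ vanish. By (4.2), we can partition $\mathbb R$ into at most $2^{m+3}$ intervals on each of which
$$(\theta'(s)-\theta'(t))(s-t)\le l_m.$$
Classify the points $u\in E_K$ according to the intervals containing $b_kh_k(u)$ for $k<K$, and $g_j(u)$ for $j\le m$. There are at most $N_m=2^{(m+3)(K+m)}$ classes. For $u,v$ in one class, (4.1) gives
$$\Delta(u,v)\le l_m\sum_{k<K}w_k+l_m\sum_{j\le m}c_j+4\sum_{j>m}l_j\le\Big(5+\sum_{k<K}w_k\Big)l_m.$$
For fixed $K$, we have $\log N_m=O(m^2)$, whereas $\log(1/l_m)=m^3\log4$. Lemma 4.1 therefore applies to $E_K$ with $\beta=0$. Taking the union over $K$ proves both assertions. □

We can now answer the question of the introduction for separable spaces.

**Theorem 4.4.** *For a separable Banach space $X\ne\{0\}$, the following are equivalent:*

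1. *$X$ is isomorphically polyhedral.*
2. *Every equivalent norm can be approximated by strictly convex Fréchet smooth norms with Sard exponent $1/2$.*
3. *Some equivalent smooth norm has the Sard property.*
4. *For some equivalent smooth norm, $\operatorname{CV}(S,f)$ has empty interior whenever $S$ is a compact subset of the unit sphere and $f$ is an equivalent norm.*

*Proof.* Theorem 4.3 and Example 2.2 give (1)⇒(2). A subset of $\mathbb R$ of dimension less than $1$ is null, so (2)⇒(3)⇒(4). Theorem 3.6 gives (4)⇒(1). □

The same alternative governs a nonlinear eigenvalue problem, of the kind considered for pairs of homogeneous convex functions in [18]. For an equivalent norm $f$ on a smooth space, let
$$\operatorname{Sp}(f)=\{\lambda\in\mathbb R:\lambda Ju\in\partial f(u)\text{ for some }u\in\mathbb S\}.$$

**Corollary 4.5.** *Let $X$ be separable. If $X$ is isomorphically polyhedral, it has an equivalent smooth norm relative to which $\dim_H\operatorname{Sp}(f)=0$ for every equivalent norm $f$. Otherwise, for each equivalent smooth norm, there is an equivalent norm $f$ such that $\operatorname{Sp}(f)$ contains a nondegenerate interval.*

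*Proof.* The second assertion follows from Theorem 3.6. For the first, take a norm from Theorem 4.3 and let $M=\sup_{\mathbb S}f$. If $\lambda Ju\in\partial f(u)$, then $\lambda=f(u)$ by homogeneity, and
$$f(u)-f(v)\le\lambda\Delta(u,v)\le\tfrac M2V(Ju;v),\qquad\forall v\in\mathbb S.$$
Thus $\frac2M\operatorname{Sp}(f)\subset\operatorname{CV}(\mathbb S,\frac2Mf)$, and the latter set has dimension zero. □

## 5. Critical values in $q$-uniformly smooth spaces

Every finite-dimensional space is isomorphically polyhedral, so Theorem 4.3 gives it a uniformly convex and uniformly smooth norm with Sard exponent $1/2$. We now determine how far the exponent must rise if smoothness of power type is required. Recall that, for $1<q\le2$, a norm is *$q$-uniformly smooth* if there is a constant $C$ such that
$$\|u+h\|+\|u-h\|-2\le C\|h\|^q,\qquad u\in\mathbb S,\ h\in X.$$

**Theorem 5.1.** *Let $n\ge2$, $1<q\le2$, $p=q/(q-1)$, and $d=\frac12+\frac{n-1}p$.*

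1. *Every $n$-dimensional $q$-uniformly smooth space $X$ satisfies $\sigma(X)\ge\min\{1,d\}$. If $d>1$, some set $\operatorname{CV}(S,f)$ is a nondegenerate interval.*
2. *There is a $q$-uniformly smooth norm on $\mathbb R^n$ with Sard exponent exactly $\min\{1,d\}$.*

*Proof.* (1) We carry out a Whitney-type digit construction in the dual variables. By duality of moduli [7, Chapter IV], there is $c>0$ such that $\|a+b\|\le2-c\|a-b\|^p$ for all unit functionals $a,b$. Evaluating $Ju+Jv$ at $v$ gives
$$\Delta(u,v)\ge c\|Ju-Jv\|^p,\qquad u,v\in\mathbb S.$$

Choose a linear map $P:X^*\to\mathbb R^{n-1}$ with $P(\mathbb B_*)\supset[0,1]^{n-1}$. Its kernel is nontrivial and $J(\mathbb S)$ is the dual unit sphere, so $PJ(\mathbb S)=P(\mathbb B_*)$. The continuous map
$$G(su)=(s-1,PJu),\qquad1\le s\le2,\ u\in\mathbb S,$$
therefore has $[0,1]^n$ in its range. Put $e_1=2$ and $e_2=\dots=e_n=p$, so that $\sum_i1/e_i=d$. By (2.3), there is $c_1>0$ such that
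$$V(Jx;y)\ge c_1\max_i|G_i(x)-G_i(y)|^{e_i}\tag{5.1}$$
on the domain of $G$.

Take an integer $B\ge2^p$, and put $\gamma_i=B^{1/e_i}\ge2$. Let $D$ be the set of vectors in $\mathbb R^n$ whose $i$th coordinate is an even integer in $[0,\gamma_i-1]$, for each $i$. Then $\#D\ge4^{-n}B^d$. Set $M=\min\{\#D,B\}$, and select distinct vectors $z(0),\dots,z(M-1)\in D$. For $\omega\in\Omega=\{0,\dots,M-1\}^{\mathbb N}$, define
$$\zeta_i(\omega)=\sum_{k\ge1}z_i(\omega_k)\gamma_i^{-k}\in[0,1],\qquad t(\omega)=\sum_{k\ge1}\omega_kB^{-k}.$$
If $\omega$ and $\omega'$ first differ at place $k$, then $|t(\omega)-t(\omega')|\le B^{1-k}$. For some $i$, we also have
$$|\zeta_i(\omega)-\zeta_i(\omega')|\ge2\gamma_i^{-k}-\sum_{j>k}(\gamma_i-1)\gamma_i^{-j}=B^{-k/e_i}.$$

Let $S=G^{-1}(\zeta(\Omega))$, a compact set. Put $f(x)=c_1t(\omega)/B$ when $G(x)=\zeta(\omega)$, and $f=+\infty$ off $S$. By (5.1) and (2.2), every point of $S$ is critical. The digit set $t(\Omega)$ has dimension $\log M/\log B$, and it is $[0,1]$ when $M=B$. Letting $B\to\infty$ proves both assertions.

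(2) Let $\kappa$ be the Cantor function for $l_m=2^{-m/(q-1)}$. An interval of length $l_m$ meets at most three intervals of generation $m$, so $\kappa$ is Hölder continuous of order $q-1$. Put
$$\theta(t)=c_2\int_0^{|t|}\kappa(s)\,ds,\qquad\Phi(x)=\sum_{i=1}^n\theta(x_i),$$
where $c_2$ is chosen so that $\theta(1)=1$. Equip $\mathbb R^n$ with the norm of Lemma 4.2. Its unit sphere lies in $[-1,1]^n$.

By (4.1), the map $j(x)=J(x/\|x\|)$ is Hölder continuous of order $q-1$ on $\{\|x\|\ge1/2\}$. For $u\in\mathbb S$ and $\|h\|\le1/2$, we obtain
$$\|u+h\|+\|u-h\|-2\le\langle j(u+h)-j(u-h),h\rangle\le C\|h\|^q.$$
For larger $h$, the triangle inequality suffices. Thus the norm is $q$-uniformly smooth.

Using the endpoints of generation $m$, partition $[0,1]$ into $L<2^{m+1}$ disjoint consecutive intervals. In each orthant, classify the points $u\in\mathbb S$ by the vector $(k_1,\dots,k_n)\in\{1,\dots,L\}^n$ that lists the intervals containing $|u_1|,\dots,|u_n|$. Within a class, (4.1) and (4.2) give
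$$\Delta(u,v)\le nc_2\,2^{-m}l_m=nc_2\,2^{-mp}.$$

The function $\theta$ is strictly increasing on $[0,1]$, and $\Phi=1$ on $\mathbb S$. Hence the index vectors of two nonempty classes in one orthant cannot differ by a positive multiple of $(1,\dots,1)$. The grid $\{1,\dots,L\}^n$ is covered by at most $nL^{n-1}$ lines in this direction. There are therefore at most $2^nnL^{n-1}$ nonempty classes in all.

Lemma 4.1, with $E=\mathbb S$ and $\beta=(n-1)/p$, gives $\sigma(X)\le d$. Since always $\sigma(X)\le1$, part (1) completes the proof. □

Consequently, for $1<q\le2$, some $q$-uniformly smooth norm on $\mathbb R^n$ has the Sard property if $q<\frac{2n-2}{2n-3}$, and none has it if $q>\frac{2n-2}{2n-3}$. At equality, Theorem 5.1 gives Sard exponent $1$ but does not decide whether the critical values can always be null.

Restricting to a three-dimensional subspace also shows that no $C^2$ norm has the Sard property in dimension three or more. In particular, the $C^1$ norms of Theorem 4.3 cannot there be replaced by the $C^\infty$ norms that separable polyhedral spaces possess [12].

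## 6. Conclusions

The points at which $N_f^\pi(S,x)$ contains the origin detect an isomorphic property of the ambient space. For a nonzero separable Banach space, the least Sard exponent of an equivalent smooth norm is $1/2$ if the space is isomorphically polyhedral, and $1$ otherwise. In the second case, an interval of critical values occurs already with $S$ compact and $f$ an equivalent norm. In finite dimensions, intermediate optimal exponents appear when smoothness of power type is prescribed.

Theorem 3.6 gives a necessary condition for the Sard property without separability: every separable closed subspace must be isomorphically polyhedral. A characterization in the nonseparable case is not obtained here.
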